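\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\EE}{\mathsf{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bz}{\mathbf{z}}
\DeclareMathOperator{\atanh}{atanh}
\DeclareMathOperator{\tr}{tr}

\title{Hidden Layer Size and the Learning Dynamics of Restricted Boltzmann Machines:\\
Collapse on Hierarchical Clusters, Convergence on Weak Independent Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study noiseless gradient ascent on the exact likelihood of a Restricted Boltzmann Machine (RBM) with $N$ visible and $M$ hidden binary units. The data are a centred mixture of product distributions whose cluster means have total variance $\Lambda$. We prove that training has opposite outcomes at the two ends of the range of $M/\Lambda$.

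First, let the clusters form two tight opposite groups, and let $M\le c\Lambda$. From sufficiently small random weights, nearly all hidden units become copies of the group label. For a time $\exp(c\sqrt{\Lambda/M})$ the machine then does essentially no better than a mixture of two product distributions.

Second, let the cluster means be affinely independent, weakly polarized and constant on finitely many blocks of sites, and let $C\Lambda\le M\le N$. Suppose that the weights start at a fixed subcritical amplitude in the principal subspace of the data, and that the biases learn fast enough. In the thermodynamic limit, training converges exponentially to the data: the divergence per site vanishes, and the states of the machine acquire the positions and weights of the clusters.

Both results apply to one family of three clusters. For this family, training with $M=o(N/\log^2N)$ takes superpolynomial time, although a bounded number of hidden units can represent the data to any fixed accuracy per site.
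\end{abstract}

\section{Introduction}

The Restricted Boltzmann Machine (RBM)~\cite{Smo} is a bipartite Ising model whose couplings and fields are fitted to data by gradient ascent on the likelihood. When the data are clustered, training must carry the machine through a phase transition and then tune it to a point where many phases coexist. The likelihood is not concave, and its thermodynamic limit is not differentiable at such a point.

Decelle, Fissore and Furtlehner~\cite{DFF17,DFF} proposed a picture of this process. The principal modes of the data first grow by a linear instability. They then interact until each cluster is matched by a mean-field fixed point. Their effective equations rest on an ansatz for the singular vectors of the weights, and describe what a converged machine should look like. They leave open whether and how training reaches it. In their closing discussion they suspect that the missing ingredient is the part of the hidden biases transverse to the modes, and that a small hidden layer makes the data harder to cover.

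Later work refined the picture without settling these questions. Early training and its successive transitions were analysed with methods of physics in~\cite{HTCM,BBDS}, and a spherical model was solved in~\cite{TCMF}. Decelle and Furtlehner~\cite{DF21} observed numerically that standard training fails on simple low-dimensional data, partly because the hyperplanes of the hidden units get trapped between clusters. On the rigorous side, Xu, Krzakala and Zdeborov\'a~\cite{XKZ} obtained the asymptotics of gradient descent for finitely many hidden units and spiked data, where the issue is weak recovery of the spikes. Khoo and Pan~\cite{KP} treat a variational inference problem with a hidden layer whose size is a high power of $N$. General mean-field results for shallow networks either assume that the flow converges~\cite{CB,DBVB} or add Langevin noise~\cite{HRSS}, and they keep the input dimension fixed.

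Here we analyse the deterministic learning equations themselves, from zero biases and small random weights, with no ansatz, noise or weight decay. The relevant parameter turns out to be
\[
\varepsilon=\sqrt{\Lambda/M},
\]
where $\Lambda$ is the total variance of the cluster means. It is the size of the field on a hidden unit when the first mode condenses.

If $\varepsilon$ is large, the units saturate before they interact. On data with one dominant split they all learn that split, and we prove that they stay locked on it for a time exponential in $\varepsilon$ (Theorem~\ref{thm:narrow}). The first stage resembles the early alignment of neurons in supervised networks~\cite{MBG,BF}. To follow the machine through the transition we use that the likelihood of saturated units is concave, up to a very small error.

If $\varepsilon$ is small, the units interact while they are still almost linear. They remain spread out, and the machine moves to a critical point where its free energy is a quartic polynomial. The hidden biases then tune the cubic part of this polynomial. For affinely independent block data, an initialization in the principal subspace and fast biases, we prove that this leads to exact convergence (Theorem~\ref{thm:wide}). The last step is a gradient inequality of Polyak type~\cite{Pol}, used as in lazy training~\cite{COB} and obtained from a strictly feasible point as in~\cite{Rob}. To our knowledge, this is the first proof that noiseless training from a paramagnetic state makes the states of a binary RBM match the clusters of its data.

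Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:narrow} treats the narrow machine. Section~\ref{sec:static} derives static properties of the wide machine, and Section~\ref{sec:wide} applies them to its dynamics.

\section{The RBM, the data and the learning procedure}\label{sec:model}

\subsection{Learning equations}

After summation over its hidden units, an RBM is the distribution on $\{-1,1\}^N$
\[
Q(s)\propto\exp\Bigl(\eta\cdot s+\sum_{j=1}^M\log\cosh\ell_j(s)\Bigr),\qquad \ell_j(s)=W_j\cdot s+\theta_j .
\]
Let $P_m$ be the product distribution with mean $m$, so that $P_0$ is uniform, and let $I(m)=\KL(P_m\|P_0)$. The data are
\[
P=\sum_{c=1}^Kp_cP_{m^c},\qquad p_c>0,\qquad \sum_cp_cm^c=0,\qquad |m^c_i|\le0.9 .
\]
With $|\cdot|$ the Euclidean norm, put
\[
\Lambda=\sum_cp_c|m^c|^2,\qquad x=\frac{s}{\sqrt\Lambda},\qquad \xi_c=\frac{m^c}{\sqrt\Lambda},\qquad\varepsilon=\sqrt{\frac\Lambda M}.
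\]
The principal subspace $E$ is the span of the $\xi_c$, and $d$ is its dimension. We write $P[f]$ and $Q[f]$ for averages, and $\Delta[f]=P[f]-Q[f]$.

The log-likelihood is $\cL=P[\log(Q/P_0)]=\KL(P\|P_0)-\KL(P\|Q)$. Its gradient flow is
\begin{equation}\label{eq:flow}
\dot W_j=\Lambda^{-1}\Delta[s\tanh\ell_j],\qquad \dot\theta_j=r\,\Delta[\tanh\ell_j],\qquad\dot\eta=r\,\Delta[s].
\end{equation}
The factor $\Lambda^{-1}$ only fixes the unit of time. The number $r>0$ sets the speed of the biases, and equal learning rates correspond to $r=1/\Lambda$. We denote by $Q_t$ the machine at time $t$. Initially $\eta=0$, $\theta=0$ and $W_j=\sigma v_j/\sqrt M$, where the $v_j$ are independent and are either
\begin{itemize}
\item[(G)] standard Gaussian in $\mathbb R^N$, or
\item[(E)] uniform in the ball of radius $\sqrt{d+2}$ in $E$, so that their covariance is the identity of $E$.
\end{itemize}
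Choice (G) is the usual one. Weights lying in $E$ are the initial condition used in~\cite{DFF} to integrate the effective equations.

\subsection{Statement of the results}

We say that the data have a \emph{$\zeta$-split} if there are a unit vector $e$ and labels $y_c=\pm1$ with $|\xi_c-y_ce|\le\zeta$ for all $c$. Let $p_\pm$ and $m_\pm$ be the weights and centroids of the two groups, and let
\[
\Lambda_{\rm in}=\sum_cp_c|m^c-m_{y_c}|^2
\]
be the variance inside the groups. The number and arrangement of the clusters in each group are arbitrary.

\begin{thm}[narrow machines]\label{thm:narrow}
There is an absolute constant $\zeta>0$ with the following property. For every $\bar r$ there are $c>0$ and $\varepsilon_1$, the latter depending also on $d$ in case {\rm(E)}, such that the following holds. Assume that the data have a $\zeta$-split, that $0<r\le\bar r$ and that $\varepsilon\ge\varepsilon_1$. Initialize by {\rm(G)} with $0<\sigma\le N^{-200}$, or by {\rm(E)} with $0<\sigma\le e^{-\varepsilon}$. Then, with probability at least $1-e^{-c\varepsilon}-2/N$,
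\[
\KL(P\|Q_t)\ge\tfrac12\Lambda_{\rm in}-M-\log K\qquad\text{for all }t\le e^{c\varepsilon}.
\]
Moreover, during a time interval of length $e^{c\varepsilon}$, all but a fraction $e^{-c\varepsilon}$ of the hidden units reproduce the label of a sample, up to a fixed sign, with mean square error at most $e^{-c\varepsilon}$.
\end{thm}

For the second result we use \emph{block data}. The sites are divided into finitely many blocks of fixed proportions $\pi_\beta>0$, and each $m^c$ is constant on each block. Let $\cX$ be the space of block-constant vectors, with the normalized block indicators as orthonormal basis. The weights $p_c$ and the coordinates of the $\xi_c$ in this basis are fixed, and $\Lambda=b^2N$. The number $b$ is the polarization. Let $\bar d(P,Q)$ be the least expected fraction of sites on which coupled samples of $P$ and $Q$ differ.

\begin{thm}[wide machines]\label{thm:wide}
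Fix block data with affinely independent $\xi_c$. There is $r_0$ such that for all $r\ge r_0$ and $\sigma_0\in(0,\frac12]$ there is $\varepsilon_0>0$ with the following property. Let $0<\kappa\le1$ and $0<b\le\varepsilon_0\sqrt\kappa$. Let $N\to\infty$ with $M/N\to\kappa$, and initialize by {\rm(E)} with $\sigma\in[\sigma_0,\frac12]$. Then there are $c,C>0$ such that almost surely, for every $t\ge0$,
\[
\limsup_{N\to\infty}\frac1N\KL(P\|Q_t)\le Ce^{-ct},\qquad \limsup_{N\to\infty}\bar d(P,Q_t)\le Ce^{-ct}.
\]
\end{thm}

The first bound says that every cluster becomes a global minimum of the free energy. The second says that these minima receive the weights $p_c$ and that no weight remains elsewhere.

To compare the theorems, take two blocks and an orthonormal basis $(e,f)$ of $\cX$. With $\omega=\zeta/2$ and $e'=(1-\omega^2/2)^{1/2}e$, consider the clusters $-e'$, $e'+\omega f$, $e'-\omega f$ with weights $\frac12,\frac14,\frac14$. They are affinely independent, have a $\zeta$-split, and satisfy $\Lambda_{\rm in}=\omega^2\Lambda/2$.

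\begin{cor}\label{cor}
For these data take $r=r_0$ and initialization {\rm(E)} with $\sigma=\frac12e^{-\varepsilon}$. There are $c,C>0$ such that, for every small fixed $b$ and $N\to\infty$:
\begin{itemize}
\item[(i)] if $M/N\to\kappa\in[Cb^2,1]$, training converges as in Theorem~\ref{thm:wide};
\item[(ii)] if $M\le cb^2N$, then $\KL(P\|Q_t)\ge cb^2N$ for all $t\le\exp(cb\sqrt{N/M})$, with the probability stated in Theorem~\ref{thm:narrow}.
\end{itemize}
\end{cor}

The time in (ii) is superpolynomial when $M=o(N/\log^2N)$. This failure is not a lack of capacity. An RBM with $2^n-1$ hidden units approximates arbitrarily well every mixture of $2^n$ product distributions supported on disjoint subcubes~\cite[Theorem 4.1]{MRA}. Use $n$ sites, half from each block, to guess the cluster, and put the corresponding product law on the remaining sites. This gives $\limsup_N\KL/N\le C_be^{-c_bn}$.

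\section{Learning dynamics of a narrow RBM}\label{sec:narrow}

This section proves Theorem~\ref{thm:narrow}. The constants $c,C$ are absolute, and $c_r,C_r$ depend on $\bar r$. We first fix $\zeta$, then a small $\delta=\delta(\bar r)$, then $\tau=c_r\varepsilon$ with $c_r$ small. Finally $\varepsilon$ is taken large, and $o(1)$ refers to this limit. Note that $N\ge\Lambda\ge\varepsilon^2$.

Put $a_j=\sqrt\Lambda\,W_j$, $\ba_j=(a_j,\theta_j)$ and $h=\eta/\sqrt\Lambda$. Then $\ell_j=a_j\cdot x+\theta_j$ and
\begin{equation}\label{eq:flowa}
\dot a_j=\Delta[x\tanh\ell_j],\qquad\dot\theta_j=r\Delta[\tanh\ell_j],\qquad\dot h=-rQ[x].
\end{equation}
This is the gradient flow of $\cL$ for the norm
\[
\|\Theta\|^2=\sum_j\bigl(|a_j|^2+\theta_j^2/r\bigr)+\Lambda|h|^2/r,
\]
so $\dot\cL=\|\dot\Theta\|^2$. We regard the label $y$ as a random variable under $P$. Every unit projection of $x-ye$ has $L^4(P)$ norm at most $C\zeta$, and centring gives $|P[y]|\le\zeta$.

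\subsection{The paramagnetic phase}

Let $A=\sum_j|a_j|$, $\nu=|h|+A/\Lambda$ and $\mu=\nu+\Lambda^{-1/2}$.

\begin{lem}\label{lem:para}
For every RBM and every unit vector $u$, we have $Q[(u\cdot x)^4]\le C\mu^4$. If $\nu\le1$, then
\[
|Q[x]|+\bigl\|Q[xx^T]-\Lambda^{-1}\mathrm{Id}\bigr\|_{\rm op}\le C\nu .
\]
Along the flow, $\frac{d}{dt}|h|^2\le Cr\mu A/\Lambda$.
\end{lem}

\begin{proof}
Write $Q\propto e^HP_0$, where $H$ is convex and $H(0)=0$. Then $P_0[e^H]\ge1$. We have $|H|\le|\eta\cdot s|+\sum_j|W_j\cdot s|$. This bound is $L=\sqrt\Lambda\,\nu$ times a convex combination of absolute values of unit projections. Jensen's inequality gives $P_0[e^{k|H|}]\le2e^{k^2L^2/2}$ for all $k>0$. By Cauchy--Schwarz, $Q(|u\cdot s|>t)\le2e^{L^2-t^2/4}$, which proves the first claim.

The second claim follows from the first when $L\ge1$. When $L\le1$ it follows from $\|dQ/dP_0-1\|_{L^2(P_0)}\le CL$.

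Finally, $Q[H]-P_0[H]$ is a symmetrized divergence and is nonnegative. Hence $\Lambda h\cdot Q[x]\ge-C\mu A$.
\end{proof}

In the next two subsections we assume that $\mu$ is below a small constant depending on $\bar r$. Estimate~\eqref{eq:mu} will show, by continuity, that this holds on the whole time interval considered there.

\subsection{Linear instability}

All units obey the same equation, $\dot\ba=B_t\ba+O(C_r|\ba|^3)$, where
\[
B_t=\begin{pmatrix}\Delta[xx^T]&-Q[x]\\-rQ[x]^T&0\end{pmatrix}.
\]
This matrix is within $C\zeta$ of the orthogonal projector on $(e,0)$. Let $B^0$ be its value for $Q=P_0$, and let $(u,0)$ be the top unit eigenvector of $B^0$, with $|u-e|\le C\zeta$.

Put $g_j=u\cdot v_j$. These variables are independent, with bounded density and variance at most one. Reversing the sign of a unit is a symmetry of the flow, so we may assume $g_j>0$. Call $j$ \emph{good} if $e^{-\delta\tau}\le g_j\le e^{\delta\tau}$, and let $\cG$ be the set of good units. With the probability stated in the theorem,
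\begin{equation}\label{eq:event}
|\cG^c|\le Me^{-\delta\tau/2},\qquad\sum_jg_j\le Me^{\delta\tau},\qquad\min_{j\in\cG}g_j\ge\sigma^{1/40},\qquad\varepsilon\max_j|v_j|\le\sigma^{-1/100}.
\end{equation}
The first two bounds follow from Markov's inequality. The last two are automatic in case (E). In case (G) they follow from $\min g_j\ge N^{-2}$ and $\max|v_j|\le2\sqrt N$, which fail with probability at most $2/N$.

Write $a_1=e\cdot a$ and consider the cone
\[
\cK=\bigl\{(a,\theta):\ |a-a_1e|\le a_1/2,\ |\theta|\le a_1/2\bigr\}.
\]
The linear equation preserves $\cK$, as well as the narrower cone with $1/4$ in place of $1/2$. Let $\bz(t)$ be its solution from $\varepsilon\sigma(u,0)$. The $e$-component $z_1$ of $\bz$ grows at a rate $1+O(\zeta)$. The propagator from time $t'$ to time $t$ has norm at most $Cz_1(t)/z_1(t')$. To see this, apply it to the two vectors $\bz(t')\pm\mathbf w\in\cK$, with $|\mathbf w|=cz_1(t')$.

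Let $t_0=\frac1{10}\log(1/\sigma)$. On $[0,t_0]$ we have $|\ba_j|\le\sigma^{0.79}$, so Lemma~\ref{lem:para} gives $\|B_t-B^0\|_{\rm op}\le\sigma^{1/3}$. Duhamel's formula then gives $\ba_j(t_0)=e^{t_0B^0}\ba_j(0)+O(|\ba_j(0)|)$, and likewise for $\bz$. The other eigenvalues of $B^0$ are $O(\zeta)$. Therefore
\[
\ba_j(t_0)=g_j\bz(t_0)+O\bigl(\sigma^{1/20}z_1(t_0)\bigr).
\]
For $t\ge t_0$ the bound on the propagator yields
\[
|\ba_j(t)-g_j\bz(t)|\le Cz_1(t)\Bigl(\sigma^{1/20}+C_r\int_{t_0}^t\frac{|\ba_j|^3}{z_1}\Bigr).
\]
Consequently a good unit lies in $\cK$, with $a_1\asymp g_jz_1$, until $g_jz_1$ reaches a small constant $c_r$. Also, every unit satisfies $|\ba_j|\le C(1+g_j)z_1$ until this quantity reaches $c_r$. At all times $|\dot a_j|+|\dot\theta_j|/r\le C\min(|\ba_j|,1)$. Thus, for $t\ge t_0$,
\begin{equation}\label{eq:size}
|a_j|\le L_j,\qquad|\theta_j|\le r(1+L_j),\qquad L_j=C\log\bigl(1+C_r(1+g_j)z_1(t)\bigr).
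\end{equation}
Define $t_1$ by $z_1(t_1)=1$. By~\eqref{eq:event} and concavity of the logarithm, $A\le CM\tau$ and $\int A\,dt\le CM\tau^2$ up to time $t_1+2\tau$. On this interval Lemma~\ref{lem:para} gives
\begin{equation}\label{eq:mu}
\mu\le C\bigl(\sqrt{\bar r}\,\tau/\varepsilon+\tau/\varepsilon^2+1/\varepsilon\bigr),
\end{equation}
which is as small as we assumed.

\subsection{Saturation of the hidden units}

\begin{lem}\label{lem:cone}
Up to time $t_1+2\tau$, a nonzero unit in $\cK$ stays in $\cK$ and satisfies $\dot a_1\ge c\min(a_1,1)$.
\end{lem}

\begin{proof}
In $\cK$, the moment bounds under $P$ and $Q$ give
\[
\dot a=\tfrac12\bigl(\tanh(a_1+\theta)+\tanh(a_1-\theta)\bigr)e+O\bigl((\zeta+\mu)\min(a_1,1)\bigr).
\]
This proves the growth bound and prevents an exit through $|a-a_1e|=a_1/2$. On the face $\theta=a_1/2$,
\begin{align*}
P[\tanh\ell]&=\tfrac12\bigl(\tanh(3a_1/2)-\tanh(a_1/2)\bigr)+O\bigl(\zeta\min(a_1^3,1)\bigr),\\
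Q[\tanh\ell]&=\tanh(a_1/2)+O\bigl(\mu\min(a_1,1)\bigr).
\end{align*}
The first error is cubic for small $a_1$ because $P[\ell]=\theta$ exactly. Since $\tanh(3a_1/2)-3\tanh(a_1/2)\le-c\min(a_1^3,1)$, we obtain $\dot\theta\le Cr\mu\min(a_1,1)<\dot a_1/2$. The opposite face is treated in the same way.
\end{proof}

It follows that every good unit has $a_1\ge\delta\tau$ from a time $t_2=t_1+C\delta\tau$ onwards. In $\cK$ we have $y\ell\ge a_1/4$, except with $P$-probability $e^{-c\Lambda}$. Hence on $[t_2,t_2+\tau]$
\begin{equation}\label{eq:sat}
P\bigl[(\tanh\ell_j-y)^2\bigr]<e^{-\delta\tau/2}\qquad\text{for all }j\in\cG .
\end{equation}
Let $\Theta_\cG$ consist of $h$ and the good units. At time $t_2$, \eqref{eq:size} and Lemma~\ref{lem:para} give
\begin{equation}\label{eq:t2}
\max_{j\in\cG}\|\ba_j\|\le C_r\delta\tau,\qquad\|\Theta_\cG\|^2\le C_r\delta^2M\tau^2,\qquad\sum_{j\notin\cG}|\ba_j|\le C_rM\tau e^{-\delta\tau/2},
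\end{equation}
where $C_r$ does not depend on $\delta$.

\subsection{Non-linear regime}

The machine now leaves the paramagnetic phase, and we no longer describe $Q_t$. We show that~\eqref{eq:sat} persists up to time $t_2+e^{\delta\tau/20}$. Suppose it holds, with non-strict inequality, up to $t=t_2+T$, where $\tau\le T\le e^{\delta\tau/20}$.

\paragraph{The good units stay together.}
Up to an error $C_re^{-\delta\tau/4}$, the data term of~\eqref{eq:flowa} is the same for all good units. The model term is minus the gradient of $\ba\mapsto Q_t[\log\cosh(a\cdot x+\theta)]$. This function is convex, so the model term cannot increase $\|\ba_j-\ba_k\|$. Therefore
\begin{equation}\label{eq:spread}
|\ba_j-\ba_k|\le C_r\delta\tau\qquad(j,k\in\cG).
\end{equation}

\paragraph{The other units are negligible.}
Along the flow $-\Lambda\le\cL\le\Lambda$, so $\|\Theta(t)-\Theta(t_2)\|^2\le2T\Lambda$. Cauchy--Schwarz and~\eqref{eq:t2} give
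\begin{equation}\label{eq:bad}
\sum_j|\ba_j|\le C_rM\varepsilon\sqrt T,\qquad\sum_{j\notin\cG}|\ba_j|=o(M).
\end{equation}

\paragraph{A concave likelihood.}
Define
\[
\tilde\cL(\Theta_\cG)=\sum_{j\in\cG}P[y\ell_j]-\log P_0\Bigl[e^{\eta\cdot s}\prod_{j\in\cG}2\cosh\ell_j\Bigr].
\]
Let $\tilde\cL_t$ be the same expression with the current factor $\prod_{j\notin\cG}\cosh\ell_j$ inserted in the last average. Both functions are concave, and $\tilde\cL_t\le\tilde\cL$. We have
\[
0\le\log(2\cosh\ell)-y\ell\le C(1+|\ell|)\,|\tanh\ell-y| .
\]
Together with~\eqref{eq:sat} and~\eqref{eq:bad}, this gives, along the trajectory,
\begin{equation}\label{eq:compare}
\tilde\cL_t\le\cL\le\tilde\cL+M.
\end{equation}
The gradients of $\cL$ and $\tilde\cL_t$ in $\Theta_\cG$ differ by at most $C_r\sqrt Me^{-\delta\tau/4}$.

Let $\bar m=\sum_cp_cy_cm^c$ and $w^*=\atanh\bar m$, coordinatewise. For $\lambda\in[0,1]$, let $\Theta^\lambda$ have zero biases and weights $W_j=\lambda w^*/|\cG|$. Then $\|\Theta^\lambda\|^2\le C\lambda^2\Lambda\varepsilon^2$. The inequality $\cosh(k/n)^n\le\cosh k$ gives
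\[
\tilde\cL(\Theta^\lambda)\ge\lambda I(\bar m)-M,\qquad\text{where }I(\bar m)\ge\Lambda/4 .
\]
Inserting the other units changes this value by $o(M)$. This follows from Jensen's inequality, \eqref{eq:bad} and Lemma~\ref{lem:para}, because the resulting machine has $\mu\le C$. Concavity of $\tilde\cL_t$ now implies
\begin{equation}\label{eq:evi}
\frac d{dt}\,\frac12\|\Theta_\cG-\Theta^\lambda\|^2\le\cL-\lambda I(\bar m)+3M .
\end{equation}
Integrate from $t_2$, and use that $\cL$ increases, together with~\eqref{eq:t2} and~\eqref{eq:compare}. At time $t$ we obtain
\begin{equation}\label{eq:gain}
\tilde\cL\ge\lambda I(\bar m)-C\lambda^2\Lambda\varepsilon^2/T-C_r\delta^2M\tau-4M .
\end{equation}
The choice $\lambda=\min(1,cT/\varepsilon^2)$ yields
\begin{equation}\label{eq:gain2}
\tilde\cL\ge c\min(MT,\Lambda)\ge cM\tau .
\end{equation}

\paragraph{A gain in likelihood forces a margin.}
Write $\bar\ell(s)=\sum_{j\in\cG}\ell_j(s)=w\cdot s+\bar\theta$. By Jensen's inequality the logarithm in $\tilde\cL$ is at least $|\bar\ell(0)|$. Centring gives $\bar\ell(0)=p_+\bar\ell(m_+)+p_-\bar\ell(m_-)$, so
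\[
\tilde\cL\le p_+\bar\ell(m_+)-p_-\bar\ell(m_-)-|\bar\ell(0)|=2\min\bigl(p_+\bar\ell(m_+),-p_-\bar\ell(m_-)\bigr).
\]
Thus $y\bar\ell(m_y)\ge\tilde\cL/2$ for both labels. We claim that
\begin{equation}\label{eq:margin}
P\bigl(y\bar\ell(s)<\tilde\cL/4\bigr)\le2e^{-c\Lambda}.
\end{equation}
For any vector $w'$, Hoeffding's inequality gives $|w'\cdot(s-m_y)|\le3\zeta\sqrt\Lambda|w'|$, except with probability $2e^{-\zeta^2\Lambda/2}$. Let $C_1$ be a large absolute constant, chosen before $\zeta$.

Suppose first that $T\le C_1\varepsilon^2$. The Jensen bound above also gives $\tilde\cL\le C\sqrt M\|\Theta_\cG\|$. Hence~\eqref{eq:evi} with $\lambda=0$ implies $\|\Theta_\cG\|\le C\sqrt M\,T$. By~\eqref{eq:gain2}, $\sqrt\Lambda|w|\le CMT\le CC_1\tilde\cL$. This proves~\eqref{eq:margin} for small $\zeta$.

For later times use $2\cosh\ell_j\ge e^{\pm\ell_j}$, and average the two resulting bounds with weights $p_\pm$. This gives, for all parameters,
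\begin{equation}\label{eq:two}
\tilde\cL\le\sum_\pm p_\pm\bigl(I(m_\pm)-D_\pm\bigr),\qquad D_\pm=\KL\bigl(P_{m_\pm}\|P_{\tanh(\eta\pm w)}\bigr).
\end{equation}
We have $I(m_\pm)\le I(\bar m)+C\zeta\Lambda$. If $T\ge C_1\varepsilon^2$, then~\eqref{eq:gain} with $\lambda=1$ shows that
\[
\tilde\cL\ge\Lambda/8,\qquad D_\pm\le C(\zeta+1/C_1)\Lambda .
\]
Since $|m_{\pm,i}|\le0.9$, we also have $D_\pm\ge c\sum_i\min(|k_i|,k_i^2)$ with $k=\eta\pm w-\atanh m_\pm$. Separating the coordinates with $|k_i|>1$, we can write
\[
w=w'+w'',\qquad|w'|\le C\sqrt\Lambda,\qquad\sum_i|w_i''|\le C(\zeta+1/C_1)\Lambda .
\]
This proves~\eqref{eq:margin} in the second case too.

\paragraph{Conclusion.}
By~\eqref{eq:gain2} and~\eqref{eq:margin}, the average of $y\ell_j$ over the good units is at least $c\tau$, with probability $1-2e^{-c\Lambda}$. By~\eqref{eq:spread}, each good unit differs from that average by at most $C_r\delta\tau$, with the same probability. For small $\delta$ this gives~\eqref{eq:sat} with strict inequality. So~\eqref{eq:sat} holds up to time $t_2+e^{\delta\tau/20}$.

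By~\eqref{eq:compare}, \eqref{eq:two} and monotonicity, $\cL\le\sum_\pm p_\pm I(m_\pm)+M$ at all times up to this one. On the other hand, $\KL(P\|P_0)\ge\sum_cp_cI(m^c)-\log K$. The function $I$ is $1$-strongly convex, so
\[
\sum_cp_cI(m^c)-\sum_\pm p_\pm I(m_\pm)\ge\tfrac12\Lambda_{\rm in}.
\]
Theorem~\ref{thm:narrow} follows.\qed

\section{Static properties of a wide RBM}\label{sec:static}

We turn to the setting of Theorem~\ref{thm:wide}. Here $K=d+1$, $r\ge1$ and $b^2=\kappa\varepsilon^2$, with $\varepsilon$ small. Constants now depend on the block data, but not on $r$, $\kappa$ or $\varepsilon$. Dependence on a further parameter $R$ is shown by a subscript. We write $x=x^\parallel+x^\perp$ for the decomposition $\cX=E\oplus E^\perp$, with projectors $\Pi$ and $\Pi^\perp$.

\subsection{Free energy and gradient}

In the thermodynamic limit, justified in Section~\ref{sec:limit}, the hidden units are indexed by a vector $v$ with law (E). Its average is denoted by $\EE$. A machine consists of $h=\eta/\sqrt\Lambda\in\cX$ and the functions $\alpha(v)=\sqrt M\,W\in\cX$ and $\vartheta(v)=\theta/\varepsilon$. Put
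\[
Y=\alpha\cdot x+\vartheta,\qquad\chi(Y)=\tfrac12Y^2-\varepsilon^{-2}\log\cosh(\varepsilon Y)=\tfrac1{12}\varepsilon^2Y^4+O(\varepsilon^4Y^6).
\]
We have $\chi(Y)\asymp\min(\varepsilon^2Y^4,Y^2)$. The entropy cost is $I(\sqrt\Lambda x)/\Lambda=\frac12|x|^2+\psi(x)$, where $\psi\ge0$ is convex and
\[
\psi(x)=\frac{\kappa\varepsilon^2}{12}\sum_\beta\frac{x_\beta^4}{\pi_\beta}+O(\varepsilon^4|x|^6).
\]
The negative energy and the negative free energy, both divided by $\Lambda$, are
\[
F(x)=h\cdot x+\EE\bigl[\tfrac12Y^2-\chi(Y)\bigr],\qquad G(x)=F(x)-\tfrac12|x|^2-\psi(x).
\]
With $J=\EE[\alpha\alpha^T]$ and $\tilde h=h+\EE[\vartheta\alpha]$, we split $G=G_2-V$, where
\[
G_2(x)=-\tfrac12x^T(1-J)x+\tilde h\cdot x+\tfrac12\EE\vartheta^2,\qquad V(x)=\psi(x)+\EE\chi(Y)\ge0 .
\]
A \emph{state} is a global maximizer of $G$ on the box of admissible magnetizations. States are interior points, because the entropy has infinite slope at the boundary.

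In the rest of this section $P=\sum_cp_c\delta_{\xi_c}$, and $Q$ is \emph{any} probability measure on the states. The divergence per unit of $\Lambda$ is
\[
\cD=\max G-P[G]=-\Delta[G].
\]
Let $T_1=\Delta[x]$ and $T_2=\Delta[xx^T]$. The velocities prescribed by~\eqref{eq:flow} are
\begin{equation}\label{eq:vel}
\dot\alpha=T_2\alpha+T_1\vartheta-\Delta[x\chi'(Y)],\qquad\dot\vartheta=r\bigl(T_1\cdot\alpha-\Delta[\chi'(Y)]\bigr),\qquad\dot h=rT_1 .
\end{equation}
Let $\Gamma$ be their length for the norm $\|\Theta\|^2=\EE|\alpha|^2+(\EE\vartheta^2+|h|^2)/r$. For every variation $\delta\Theta$ of the parameters, the first variation $\delta F$ satisfies
\begin{equation}\label{eq:pair}
|\Delta[\delta F]|\le\Gamma\,\|\delta\Theta\| .
\end{equation}
Put $S=1+Q[|x|^2]$. Bounds on $\alpha$ and $\vartheta$ below are uniform in $v$.

\begin{lem}\label{lem:apriori}
Suppose that $|\alpha|\le2\sqrt{d+2}$, $|\vartheta|\le R$ and $\cD\le1$. For small $\varepsilon$,
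\[
\|J\|_{\rm op}\le1+C_R\varepsilon,\qquad|h|\le C_R,\qquad S\le C_R(1+\Gamma),
\]
and every state satisfies $|x|\le C_R\varepsilon^{-2/3}$.
\end{lem}

\begin{proof}
The data are centred, so $P[G]$ does not depend on $h$, and $\max G\le C_R$. Hence $G_2(x)\le C_R(1+\varepsilon^2|x|^4)$. Evaluating at $\pm x$ with $|x|=\varepsilon^{-1/2}$ bounds $J$. Evaluating at $|x|=1$ bounds $h$.

At a state, $G(x)\ge G(0)$ gives $V(x)+\frac12x^T(1-J)x\le C_R(1+|x|)$. If $x^TJx\le|x|^2/2$, then $|x|\le C_R$. Otherwise $|\alpha\cdot x|\ge|x|/2$ with probability at least $c$, and so
\[
\min(\varepsilon^2|x|^4,|x|^2)\le C_R(1+|x|+\varepsilon|x|^2).
\]
This bounds the states.

Finally, $\nabla G=0$ at a state, so $|x|^2\le x\cdot\nabla F(x)$. The function $x\cdot\nabla F$ is the variation of $F$ in the direction $(\alpha,0,h)$. By~\eqref{eq:pair}, its $Q$-average is at most $C_R(1+\Gamma)$.
\end{proof}

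\subsection{Vicinity of the critical point}

The machine $\alpha=v$ has $J=\Pi$, so all its $d$ modes are critical. From now on assume $|\alpha-v|\le\varrho$, where $\varrho$ is a small constant. This has three consequences.

First, the block $H=\Pi^\perp(1-J)\Pi^\perp$ has eigenvalues in $[\frac12,1]$ on $E^\perp$.

Second, at a state Lemma~\ref{lem:apriori} puts $\chi$ in its quartic range, so
\begin{equation}\label{eq:coercive}
V(x)\ge c\varepsilon^2|x|^4-C_R\varepsilon^2-C_R\varepsilon^{2/3}|x^\perp|^2 .
\end{equation}

Third, $\EE[\alpha v^T]=\Pi+O(\varrho)$. The symmetric matrix $T_2$ is therefore controlled by $T_2\EE[\alpha v^T]$ and $\Pi^\perp T_2\Pi^\perp$. Multiplying the first equation of~\eqref{eq:vel} by $v^T$ and averaging gives
\begin{equation}\label{eq:T2}
|T_2|\le C\Bigl(\Gamma+R|T_1|+\sup_v|\Delta[x\chi'(Y)]|+|\Pi^\perp T_2\Pi^\perp|\Bigr),\qquad|T_1|\le\Gamma/\sqrt r .
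\end{equation}

\begin{lem}\label{lem:mid}
There is a constant $u_0$ with the following property. If $|\alpha-v|\le\varrho$, $|\vartheta|\le1$, $u_0\varepsilon^2\le\cD\le\varrho$ and $\varepsilon$ is small, then
\[
\cD\le C\Gamma^2,\qquad|\dot\alpha|+|\dot\vartheta|\le Cr(\Gamma+\Gamma^2).
\]
\end{lem}

\begin{proof}
Let $n=\varepsilon^2(1+Q[|x|^4])+Q[|x^\perp|^2]$. By~\eqref{eq:T2}, $|T_2|\le C(\Gamma+n)$.

The Hessian of $G$ is bounded near each $\xi_c$, and $\max G-G(\xi_c)\le\cD/p_c$. Hence $|\nabla G_2(\xi_c)|\le C(\sqrt\cD+\varepsilon^2)$. By affine independence, the same bound holds for all nonconstant coefficients of $G_2+\frac12x^{\perp T}Hx^\perp$. Insert this in the identity
\[
\cD+Q[V]=P[V]-\Delta[G_2]
\]
and use~\eqref{eq:coercive}. We obtain
\[
\cD+cn\le C\varepsilon^2+C(\sqrt\cD+\varepsilon^2)(\Gamma+n).
\]
For small $\varrho$ this gives $\cD+n\le C(\varepsilon^2+\Gamma^2)$. For large $u_0$ the term $C\varepsilon^2$ is absorbed by $\cD$. The bounds on the velocities follow from~\eqref{eq:vel}.
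\end{proof}

\subsection{The quartic free energy}

When $\cD=O(\varepsilon^2)$, the quadratic part of $G$ no longer dominates. The next lemma is the central estimate. It shows that in this range the gradient controls the whole discrepancy between $Q$ and $P$. We use the coordinates $X=(x^\parallel,z)$ with $z=x^\perp/\varepsilon$.

\begin{lem}\label{lem:landau}
Fix $R,r\ge1$ and let $\varepsilon$ be small in terms of them. Suppose that $|\alpha-v|\le\varrho$, $|\vartheta|\le R$ and $\cD\le u_0\varepsilon^2$. Put $\gamma=\Gamma/(\sqrt r\,\varepsilon^2)$. Then the states lie in a ball $|X|\le C$, and:
\begin{itemize}
\item[(a)] $|\Delta[\phi]|\le C\gamma\|\phi\|_{C^2}$ for every function $\phi$ of $X$ on this ball;
\item[(b)] $r\varepsilon^2\cD\le C\Gamma^2$;
\item[(c)] $|\dot\alpha|\le(C+C_R/\sqrt r)\Gamma$ and $|\dot\vartheta|\le C\sqrt r\,\Gamma$.
\end{itemize}
The constant $C$ does not depend on $R$ or $r$.
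\end{lem}

\begin{proof}
Here $o(1)$ refers to $\varepsilon\to0$ with $R$ and $r$ fixed. For functions it is measured in $C^4$ on bounded sets of $X$. Put
\[
U=(\max G-G)/\varepsilon^2\ge0,\qquad u=P[U]=\cD/\varepsilon^2\le u_0 .
\]
Let $\cP$ be the finite-dimensional space of functions $p(x^\parallel)+z\cdot k(x^\parallel)$, where $p$ is a polynomial of degree at most three and $k$ is affine. Let $\lambda_c$ be the barycentric coordinates on $E$ with respect to the clusters. Products of $\lambda_c^2$ with affine functions, together with the terms in $z$, show that $\cP$ can interpolate arbitrary values and gradients at the clusters.

\medskip\noindent\emph{Step 1: the shape of $U$.}
Expanding $V$ gives
\begin{equation}\label{eq:shape}
U=U_4(x^\parallel)+\tfrac12z^THz+q(X)+o(1),\qquad U_4(x)=\frac1{12}\EE(\alpha\cdot x)^4+\frac\kappa{12}\sum_\beta\frac{x_\beta^4}{\pi_\beta},
\end{equation}
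for some $q\in\cP$. We show that $|q|\le C$.

A nonnegative element of $\cP$ does not depend on $z$ and is a convex polynomial of degree at most two. Its zero set is affine, so it is zero if it vanishes at all clusters. By compactness of the unit sphere of $\cP$, there is therefore a fixed $n$ with this property: no element of norm one is both at least $-1/n$ on $\{|X|\le n\}$ and at most $1/n$ at the clusters. Since $U\ge0$ and $U(\xi_c)\le u_0/p_c$, we conclude that $|q|\le C$.

The coefficients of the quadratic polynomial $U-V/\varepsilon^2$ are then at most $C_R$. By~\eqref{eq:coercive}, every state satisfies
\[
0=U(X)\ge c|x^\parallel|^4+\tfrac18|z|^2-C_R\bigl(1+|x^\parallel|^2+|z|(1+|x^\parallel|)\bigr),
\]
so $|X|\le C_R$. On this set~\eqref{eq:shape} applies, and improves the bound to $|X|\le C$.

\medskip\noindent\emph{Step 2: the available variations.}
We construct a linear map $q\mapsto f_q$ on $\cP$ such that
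\begin{equation}\label{eq:tangent}
f_q=q+o(1)|q|,\qquad|\Delta[f_q]|\le C\gamma|q| .
\end{equation}
Up to an additive constant, $f_q$ will be $\delta F/\varepsilon^2$, where
\[
\delta F=\delta h\cdot x+\EE\bigl[(\delta\alpha\cdot x+\delta\vartheta)(Y-\chi'(Y))\bigr].
\]
First take $\delta\vartheta=p(v)$, a homogeneous cubic, and $\delta h=-\EE[p(v)\alpha]$. This variation has norm at most $C|p|/\sqrt r$ and produces
\[
-\tfrac13\EE\bigl[p(v)(\alpha\cdot x^\parallel+\vartheta)^3\bigr]+o(1)|p| .
\]
The map $p\mapsto\EE[p(v)(v\cdot x)^3]$ is injective on cubic forms, since its vanishing implies $\EE p(v)^2=0$. For small $\varrho$ it remains invertible with $\alpha$ in place of $v$ in the second factor. So we obtain any cubic form, together with terms of lower degree and size $C_R|p|$.

These and all remaining terms are adjusted as follows:
\begin{itemize}
\item $\delta\alpha=\varepsilon^2Bv$ with $B:E\to E$ gives any quadratic form in $x^\parallel$;
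\item $\delta\alpha=\varepsilon Bv$ with $B:E\to E^\perp$ gives any form bilinear in $z$ and $x^\parallel$;
\item $\delta h$, of order $\varepsilon^2$ in $E$ and of order $\varepsilon$ in $E^\perp$, gives any linear form.
\end{itemize}
The first two statements hold up to linear terms and $o(1)$, because $\EE[v\alpha^T]$ is invertible on $E$. These variations have norm at most $C_R\varepsilon|q|\le|q|/\sqrt r$. Thus~\eqref{eq:pair} gives~\eqref{eq:tangent}. For small $\varepsilon$ the functions $f_q$ can still interpolate arbitrary values and gradients at the clusters, exactly and with bounded cost.

\medskip\noindent\emph{Step 3: a free energy whose minima are the clusters.}
For $x\in E$ let $D(x)=xx^T-\sum_c\lambda_c(x)\xi_c\xi_c^T$, and define
\[
U^*=\frac1{12}\EE\bigl(\alpha^TD(x^\parallel)\alpha\bigr)^2+\frac\kappa{12}\sum_\beta\frac{D_{\beta\beta}(x^\parallel)^2}{\pi_\beta}+\frac12z^THz .
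\]
This differs from $U_4+\frac12z^THz$ by a bounded element of $\cP$, and it vanishes at the clusters. The quadratic form $D(x)$, evaluated on the linear part of $\lambda_c$, equals $\lambda_c(x)^2-\lambda_c(x)$. Also $\EE(\alpha^TD\alpha)^2\ge c|D|^2$ for small $\varrho$. Hence $U^*\ge c\rho^2$, where $\rho(X)$ is the distance to the nearest cluster.

By Steps 1 and 2 we can choose $f=f_q$ with $|q|\le C$ so that $U+f=U^*+o(1)$, and so that $U+f$ has zero value and gradient at every cluster. Then $U+f\ge c\rho^2$ on the ball. Since $Q[U]=0$ and $P[f]=-u$,
\begin{equation}\label{eq:rho}
u+cQ[\rho^2]\le Q[f]-P[f]\le C\gamma .
\end{equation}
Given $\phi$, choose $f_q$ with the same values and gradients at the clusters. Then $|\phi-f_q|\le C\|\phi\|_{C^2}\rho^2$. Statement (a) follows from~\eqref{eq:tangent} and~\eqref{eq:rho}.

\medskip\noindent\emph{Step 4: the gradient inequality.}
Since $U\ge0$ has bounded derivatives, its values and gradients at the clusters are $O(\sqrt u)$. Choose $f_0=f_q$ interpolating those of $-U$, with $|q|\le C\sqrt u$.

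Let $X$ be a state, $\xi$ the nearest cluster, and $\xi=X+\rho\,\omega$ with $|\omega|=1$. Both $U$ and $\nabla U$ vanish at $X$. So $U(X+t\omega)=t^2k(t)$, where $k\ge0$ is bounded in $C^2$ on bounded intervals. It follows that $|k'(\rho)|\le C\sqrt{k(\rho)}$. Taylor's formula at $\xi$ gives
\begin{align*}
f_0(X)&\ge-U(\xi)-\nabla U(\xi)\cdot(X-\xi)-C\sqrt u\,\rho^2\\
&=\rho^2k(\rho)+\rho^3k'(\rho)-C\sqrt u\,\rho^2\ \ge\ -C\sqrt u\,\rho^2,
\end{align*}
where we used $\rho^2k(\rho)=U(\xi)\le Cu$. Since $P[f_0]=-u$, we get
\[
u\le C\sqrt u\,\bigl(\gamma+Q[\rho^2]\bigr)\le C\sqrt u\,\gamma .
\]
This is (b).

\medskip\noindent\emph{Step 5: individual velocities.}
By (a), $\Delta[x\chi'(Y)]=O(C_R\varepsilon^2\gamma)$ and $\Pi^\perp T_2\Pi^\perp=O(\varepsilon^2\gamma)$. Then~\eqref{eq:T2} gives
\[
|T_1|\le\varepsilon^2\gamma,\qquad|T_2|\le(C\sqrt r+C_R)\varepsilon^2\gamma,
\]
and the bound on $\dot\alpha$ follows. Next,
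\[
\varepsilon^{-2}\Delta[\chi'(Y)]=\tfrac13\Delta[(\alpha\cdot x)^3]+\vartheta\,\alpha^TT_2\alpha+\vartheta^2T_1\cdot\alpha+O(C_R\varepsilon^2\gamma).
\]
The first term is $O(\gamma)$ with a constant independent of $R$. The others are $o(1)\gamma$. Thus $|\dot\vartheta|\le Cr\varepsilon^2\gamma=C\sqrt r\,\Gamma$.
\end{proof}

\section{Learning dynamics of a wide RBM}\label{sec:wide}

\subsection{The thermodynamic limit}\label{sec:limit}

The data and the initial condition are invariant under permutations inside the blocks. So $\alpha_j=\sqrt MW_j$ and $h$ stay in $\cX$, and the flow only involves the projection of $x$ on $\cX$. This projection lies in a fixed compact box. Its law under the data tends to $\sum_cp_c\delta_{\xi_c}$. The equations are~\eqref{eq:vel}, with the finite-$N$ measures $P$ and $Q_t$. Their vector fields are bounded and Lipschitz in $(\alpha,\vartheta)$, uniformly in $N$.

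Almost surely the empirical law of the $v_j$ tends to (E). From any subsequence we can extract one along which $\sigma$ converges and the measures $Q_t(dx)\,dt$ converge weakly on bounded time intervals. The solutions then converge, uniformly in the initial vector $v$, to a solution $(\alpha,\vartheta,h)$ of~\eqref{eq:vel}. By Stirling's formula, the limiting $Q_t$ is supported on the states for almost every $t$, and $\KL(P\|Q_t)/\Lambda\to\cD(t)$ for every $t$.

At almost every time, the derivative of $\max G$ equals $\partial_tG(x)$ at each state $x$. Hence
\begin{equation}\label{eq:diss}
\dot\cD=-\Gamma^2,\qquad\cD(0)\le1 .
\end{equation}
The estimates below hold for every such limit, so uniqueness is not needed.

\subsection{Linear regime}

\begin{lem}\label{lem:linear}
Fix $r$, $\sigma_0$ and $\delta>0$. For small $\varepsilon$ there are a time $t_1\le T(\sigma_0,\delta)$ and an orthogonal map $O$ of $E$ such that, at time $t_1$,
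\[
|\alpha-Ov|+|\vartheta|+\cD\le\delta .
\]
\end{lem}

\begin{proof}
Fix a large $T$, and let $o(1)$ refer to $\varepsilon\to0$. We work on $[0,T]$ as long as $|\alpha|\le2\sqrt{d+2}$ and $|\vartheta|\le1$. By Lemma~\ref{lem:apriori} and~\eqref{eq:diss}, $\int S\,dt\le C(1+T)$. The same lemma gives $\varepsilon^2(1+Q[|x|^4])=o(1)S$, so the terms containing $\chi'$ in~\eqref{eq:vel} are $o(1)S$.

At a state, $G(x)\ge G(-x)$ implies $\tilde h\cdot x\ge-V(-x)/2$. Therefore
\[
\frac1{2r}\frac d{dt}\bigl(\EE\vartheta^2+|h|^2\bigr)=-\tilde h\cdot Q[x]+o(1)S\le o(1)S .
\]
So $h$ and $\tilde h$ are $o(1)$. Integrating $\dot\vartheta=\alpha\cdot\dot h+o(1)S$ by parts shows that $\vartheta=o(1)$ uniformly in $v$. By Gronwall's lemma, $\alpha=Lv+o(1)$, where $L:E\to\cX$ solves
\[
\dot L=(\Sigma_P-\Sigma_Q)L,\qquad L(0)v=\sigma v,\qquad\Sigma_P=P[xx^T],\quad\Sigma_Q=Q[xx^T].
\]
Since $LL^T=J+o(1)$ has norm at most $1+o(1)$, the assumed bounds on $\alpha$ and $\vartheta$ persist on $[0,T]$.

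Every state satisfies $(1-J)x=\tilde h-\nabla V(x)$, so
\begin{equation}\label{eq:support}
(1-LL^T)\Sigma_Q=o(1)S .
\end{equation}
This has two consequences. First,
\[
\frac12\frac d{dt}\tr(\Pi^\perp LL^T\Pi^\perp)=-\tr(\Pi^\perp\Sigma_QLL^T\Pi^\perp)\le o(1)S,
\]
so $\Pi^\perp L=o(1)$. Second, let $\omega$ be a unit eigenvector of $L^TL$ with eigenvalue at most $\frac12$. Then~\eqref{eq:support} gives $\Sigma_QL\omega=o(1)S$. Thus the least eigenvalue of $L^TL$, while it is below $\frac12$, has derivative at least $-o(1)S$. It stays above $\sigma_0^2/2$.

By~\eqref{eq:diss} we can choose $t_1\le T$ with $\Gamma\le2/\sqrt T$. At this time $S\le C$, and~\eqref{eq:vel} gives $|T_2L|\le C\Gamma+o(1)$. Hence
\[
|T_2\Pi|\le\delta':=\frac{C}{\sigma_0\sqrt T}+o(1).
\]
Since $\Sigma_P=(T_2+\Sigma_Q)\Pi$, equation~\eqref{eq:support} gives $(1-LL^T)\Sigma_P=O(\delta')$. The matrix $\Sigma_P$ is positive definite on $E$. So $LL^T=\Pi+O(\delta')$, and $L$ is within $O(\delta')$ of an orthogonal map of $E$. The formula for $G$ now shows that $P[G]$ and $Q[G]$ are both $O(\delta')$. Choose $T$ large and then $\varepsilon$ small.
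\end{proof}

The law (E) is rotation invariant, so we rename $Ov$ as $v$.

\subsection{Non-linear regime}

We use one elementary fact twice. If $\cD\le B\Gamma^2$ on a time interval, then~\eqref{eq:diss} shows that $\cD$ decays there at rate at least $1/B$, and that
\[
\int\Gamma\,dt\le2\sqrt{B\,\cD_{\rm initial}} .
\]

Starting at $t_1$, Lemma~\ref{lem:mid} applies while $|\alpha-v|\le\varrho$, $|\vartheta|\le1$ and $\cD\ge u_0\varepsilon^2$. During this period each unit moves by at most $Cr\sqrt\delta$. Take $\delta$ small in terms of $r$. Then at a time $t_2\le t_1+C\log(1/\varepsilon)$,
\[
|\alpha-v|\le\varrho/2,\qquad|\vartheta|\le1,\qquad\cD\le u_0\varepsilon^2 .
\]

Starting at $t_2$, Lemma~\ref{lem:landau} applies while $|\alpha-v|\le\varrho$ and $|\vartheta|\le R$. Part (b) gives $\int\Gamma\,dt\le C/\sqrt r$. By part (c), each $\vartheta$ moves by at most a constant $C_2$, independent of $R$ and $r$. Each $\alpha$ moves by at most $C_R/\sqrt r$.

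We can now fix the parameters. Take $R=C_2+2$, then $r_0$ with $C_R/\sqrt{r_0}<\varrho/2$. Given $r\ge r_0$, choose $\delta$, and finally $\varepsilon_0$. With these choices the hypotheses of Lemma~\ref{lem:landau} never fail. Therefore
\begin{equation}\label{eq:decay}
\cD(t)\le u_0\varepsilon^2e^{-cr\varepsilon^2(t-t_2)}\qquad(t\ge t_2),
\end{equation}
and the parameters converge. This proves the first bound of Theorem~\ref{thm:wide}.

It remains to control the weights of the states at a fixed time $t\ge t_2+1$; earlier times are covered by enlarging the constant. Constants may now depend on $r$ and $\varepsilon$. At finite $N$, the log-partition function is convex in the parameters. The Hessian of the data term is bounded in the metric of the flow, uniformly in $N$. Thus the finite-$N$ speed $\Gamma_N$ satisfies $\frac d{dt}\Gamma_N^2\le C\Gamma_N^2$, and
\[
\limsup_N\Gamma_N(t)^2\le C\limsup_N\int_{t-1}^t\Gamma_N^2\le C\cD(t-1).
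\]
Let $Q$ be any weak limit of the finite-$N$ laws of $x$ at time $t$. It is supported on the states, and its $\Gamma$ obeys the same bound. Lemma~\ref{lem:landau}(a) applies to it. By mollifying Lipschitz test functions, the Wasserstein distance from $Q$ to $\sum_cp_c\delta_{\xi_c}$ is at most $C\sqrt\gamma$. This decays exponentially by~\eqref{eq:decay}.

Finally, the data and the machine are both invariant under permutations inside the blocks. A coupling $(x,x')$ of their block magnetizations therefore lifts to a coupling of configurations that differ on a fraction at most $b|x-x'|/2$ of the sites. This proves the second bound.\qed

\section{Discussion}

The main points are the following.
\begin{itemize}
\item[\textbf{(i)}] \textbf{A scale for the hidden layer.} In both theorems $M$ is compared with the variance $\Lambda$ of the cluster means, which is extensive. For the data of Corollary~\ref{cor}, training needs far more hidden units than representation does.
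\item[\textbf{(ii)}] \textbf{A mechanism of failure.} In a narrow machine a dominant split captures almost all units before the others can be learned. Saturated units then receive the same data term, while the model term can only draw them together. This proves, for such data, a trapping of the kind observed in~\cite{DF21}.
\item[\textbf{(iii)}] \textbf{A mechanism of covering.} In a wide machine the weights bring all principal modes to criticality, and the biases then shape the free energy. The bias variations used in Lemma~\ref{lem:landau} are cubic functions of $v$, whereas biases along the modes are linear functions of $v$. This is the role that~\cite{DFF} anticipated for the transverse biases. Under the assumptions of Theorem~\ref{thm:wide}, their clustering picture is exact.
\end{itemize}

Several limitations remain. Both theorems concern exact gradients and centred data, and say nothing about contrastive divergence. Theorem~\ref{thm:narrow} needs very small initial weights, and it bounds the escape time from below without showing that the trap is permanent. Theorem~\ref{thm:wide} needs block data, affine independence, weak polarization, fast biases and initial weights in the principal subspace. Its initial amplitude is fixed before $\varepsilon$, which is why the amplitude in Corollary~\ref{cor} varies with the width.

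We do not know what happens at intermediate values of $\varepsilon$. Nor do we know whether wide machines learn strongly polarized clusters, or many more clusters than modes. In those cases the distribution of the hidden units may have to change by a finite amount after the transition, and the quartic description would no longer suffice.

\end{document}
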